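# Fusion of Partially Correct Supports: Weak Sparse Recovery Implies Exact Recovery at the Same Measurement Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a jointly $K$-sparse signal of dimension $N$ under Gaussian measurements, and algorithms that find only a small part of its support. We run such algorithms as black boxes on randomly rotated and shortened copies of one data set, and fuse the reported supports. Suppose that, given $M$ measurements, they report $O(K)$ indices, and each true index with probability at least $p$. If $K$ is at least polylogarithmic in $N$, then
$$\Big(\sqrt M+\sqrt{(2+\varepsilon)K\log(1/p)+O(K)}\Big)^2$$
measurements suffice for stable recovery, which is exact in the absence of noise. For constant $p$ and $M\gg K$, this is $(1+o(1))M$. For Rademacher signals at high signal-to-noise ratio, weak and exact recovery therefore have the same polynomial-time threshold. Moreover, finding polynomially more true indices than plain thresholding, at any measurement rate, would break the $2K\log(N/K)$ barrier for exact recovery. The main tool is a reverse hypercontractive inequality for random projections of a Gaussian sample.

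## I. Introduction

In Compressed Sensing (CS), a $K$-sparse vector $\mathbf x\in\mathbb R^N$ is estimated from $\mathbf b=\mathbf{Ax}+\mathbf w\in\mathbb R^M$. In the Multiple Measurement Vector (MMV) problem [1], $L$ such vectors have the same support and are measured by the same matrix. For Gaussian $\mathbf A$ and $K\ll N$, $\ell_1$ minimization needs about $2K\log(N/K)$ measurements [2]. With fewer measurements an algorithm may still find some true atoms.

Ambat *et al.* [3] proposed to exploit this by solving a least-squares problem on the union of several estimated supports. Deepa *et al.* [4] extended the scheme to the MMV problem under the name MMV-FACS. Their error bound is small when the union misses little of the signal, and recovery from clean measurements is exact when it misses nothing. Whether partially correct algorithms can be made to produce such a union was left as an assumption. This raises a basic question. If an algorithm finds one percent of the support from $M$ measurements, how many measurements are needed to find all of it?

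The usual conversions from weak to strong performance, such as boosting [5] and the iteration of weak sparse recovery systems [6], use new data in each round and lose at least a constant factor. That loss matters in CS, where algorithms are compared by their leading constants. The correction procedure of [7] reuses the data, but is guaranteed only to repair a small number of errors. Support aggregation [8] competes with the best given support. Stability selection [9] counts votes over subsamples, and weighted $\ell_1$ minimization exploits a prior on the support [10]. We borrow both of these devices, but subsampling alone cannot answer the question, as we explain in Section III.

For computationally unbounded estimators, weak and almost exact recovery of very sparse binary signals have the same threshold [11]. For efficient algorithms, equivalences between weak and strong tasks are known for the planted clique problem [12], [13]. We know of no such reduction in CS that preserves the leading constant.

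In this paper we give one. Our results are the following.

- For arbitrary participating algorithms and signal amplitudes, a constant probability of reporting each true atom can be converted into complete recovery with only $O(\sqrt{MK}+K+\log^7N)$ additional measurements. Smaller probabilities obey a square-root law (Theorem 1).
- For exact recovery from clean measurements, it suffices that the union contain the support with inverse polynomial probability (Proposition 1).
- For Rademacher signals, polynomial-time recovery is all-or-nothing. If the threshold $2K\log(N/K)$ is optimal for complete recovery, then thresholding finds the optimal number of true atoms, in the exponent, at every smaller measurement rate. At high noise levels the square-root law holds with equality (Theorem 2 and Corollary 1).

### Notations

Bold letters denote matrices and vectors. The $j$th column of $\mathbf A$ is $\mathbf a_j$, and $\mathbf A_\Gamma$ consists of the columns indexed by $\Gamma$. We write $\mathbf x^{(l)}$ for the $l$th column of $\mathbf X$, and $\mathbf x_j\in\mathbb R^L$ for its transposed $j$th row. The set $\mathcal T$ indexes the non-zero rows of $\mathbf X$. Logarithms are natural, and $t_+=\max(t,0)$.

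## II. Problem Formulation

We observe
$$\mathbf B=\mathbf{AX}+\mathbf W,\tag{1}$$
where $\mathbf X\in\mathbb R^{N\times L}$, $|\mathcal T|\le K$, $L\le N$ and $N\ge3$. The entries of $\mathbf A$ are $\mathcal N(0,1)$ and those of $\mathbf W$ are $\mathcal N(0,\sigma^2)$. They are independent of each other and of $\mathbf X$. A *measurement* is one row of $(\mathbf A,\mathbf B)$. Both $K$ and $\sigma\ge0$ are known.

The participating algorithms take $M$ measurements and may be randomized. Let $\Gamma(\mathbf A,\mathbf B)$ be the union of their support estimates. We assume only that $|\Gamma|\le R$, where $K\le R\le N$. A single participant is allowed. For fixed $\mathbf X$, define
$$p_i=\mathbb P\{i\in\Gamma(\mathbf A,\mathbf B)\},\qquad i\in\mathcal T.$$
This probability is over the measurements as well as the internal randomness. On a particular data set, the participants may miss most true atoms however often they are restarted.

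Running times count arithmetic operations and Gaussian samples at unit cost.

## III. Fusion over Rotated Measurements

We give the participants many views of a slightly larger data set. Let $(\mathbf A_1,\mathbf B_1)$ have $M+M_1$ rows, and put
$$\kappa=\frac{M_1}{M+M_1}.$$
Let $\mathbf Q$ consist of the first $M$ rows of a uniformly random orthogonal matrix of order $M+M_1$. Then $(\mathbf{QA}_1,\mathbf{QB}_1)$ is an instance of (1) with $M$ measurements, the same signal and the same noise level. A *run* draws a new $\mathbf Q$ and computes $\Gamma(\mathbf{QA}_1,\mathbf{QB}_1)$. Algorithm 1 fuses the runs with the help of $M_2$ further measurements.

---

**Algorithm 1: Rotate and fuse**

**Inputs:** $(\mathbf A_1,\mathbf B_1)$ with $M+M_1$ rows, $(\mathbf A_2,\mathbf B_2)$ with $M_2$ rows, $K$, $R$, $\sigma$.

**Fusion:**

1. Perform $J=\lceil N/R\rceil$ runs, obtaining $\Gamma_1,\dots,\Gamma_J$.
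2. For each $j$, set $v_j=|\{t:j\in\Gamma_t\}|$ and $\omega_j=\sqrt{2\log\dfrac{4RJ}{K(1+v_j)}}$.
3. For each $l$, let $\hat{\mathbf x}^{(l)}$ minimize $\sum_j\omega_j|z_j|$ subject to $\|\mathbf A_2\mathbf z-\mathbf b_2^{(l)}\|_2\le2\sigma\sqrt{M_2}$.

**Output:** $\hat{\mathbf X}=[\hat{\mathbf x}^{(1)},\dots,\hat{\mathbf x}^{(L)}]$.

---

### Remark

The rotation cannot be replaced by a random choice of $M$ rows. Consider a participant that reports $\mathcal T$ when the largest row norm of its matrix exceeds the median of that random variable, and otherwise reports nothing. It has $p_i=1/2$. With probability $2^{-(M+M_1)/M}$, no row of $\mathbf A_1$ is long enough, and every subsample gives the empty set.

## IV. Theoretical Studies of the Fusion Scheme

We need two lemmas on Gaussian matrices. The first says that revealing one row almost never makes a rotation-invariant event appreciably less likely. It adapts the harmonic-analytic sampling argument of Klartag and Regev [14].

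**Lemma 1.** *Let $\mathbf Z\in\mathbb R^{\ell\times n}$ have independent standard normal entries. Let $F(\mathbf Z)\in[0,1]$ be invariant under left multiplication by orthogonal matrices, with mean $\mu\ge e^{-\Lambda}$, where $\Lambda\ge1$. Put $h=\mathbb E[F\mid\text{first row}]/\mu$. Then*

1. *$\mathbb E[h\log h]\le\ell^{-1}\log(1/\mu)$;*
2. *$\mathbb P\{h\le1-\delta\}\le e^{-\Lambda}$ whenever $24\Lambda^{5/2}/\sqrt\ell\le\delta<1$.*

*Proof:* See Appendix A.

**Lemma 2.** *For every $\varepsilon\in(0,1/4]$ there is a constant $C_\varepsilon$ with the following property. Let $\nu\ge\max(3,M+M_1)$ and $M_1\ge C_\varepsilon\log^7\nu$. Let $\mathbf Z\in\mathbb R^{(M+M_1)\times n}$ have independent standard normal entries. For a measurable $g:\mathbb R^{M\times n}\to[0,1]$, put $f(\mathbf Z)=\mathbb E_{\mathbf Q}\,g(\mathbf{QZ})$, and suppose that $p=\mathbb Ef>0$. Then*
$$\mathbb P\{f(\mathbf Z)<\tau\}\le\left(\frac{2\tau^{(1-2\varepsilon)\kappa}}{p}\right)^{\varepsilon}\qquad\text{for }1/\nu\le\tau\le1.\tag{2}$$

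*Proof:* See Appendix B.

Thus an event of probability $p$ on new data has probability at least about $p^{1/\kappa}$ over the rotations of one typical data set, for any number $n$ of columns. The exponent is that of Borell's reverse hypercontractivity [15], [16] at correlation $\sqrt{1-\kappa}$. Borell's inequality does not apply here, because it requires independent noise to be added. The rows of $\mathbf{QZ}$ remain in the row space of $\mathbf Z$, which is what preserves (1) even when $\sigma=0$.

For fixed $\mathbf X$, write $\mathbf W_1=\sigma\mathbf G$ and $\mathbf Z=[\mathbf A_1\ \mathbf G]$ with $\mathbf G$ standard normal. The input of a run is a function of $\mathbf{QZ}$. Lemma 2 therefore applies to any event concerning the output of a run, with $g$ its probability over the internal randomness.

### A. Arbitrary Sparse Signals under Measurement Noise

**Theorem 1.** *For all $\varepsilon,\zeta\in(0,1)$ there are constants $C,C'$ such that the following hold for any participating algorithms with $1\le M\le N$ and any fixed jointly $K$-sparse $\mathbf X$.*

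*1) Error bound: Define*
$$E=\sum_{i\in\mathcal T}\min\left\{\log\frac NK,\ \log\frac RK+\frac1\kappa\log\frac1{p_i}\right\}.$$
*If $M_1\ge C\log^7N$ and*
$$M_2\ge(2+\varepsilon)E+C(K+\log N)/\kappa,\tag{3}$$
*then, with probability at least $1-\zeta$, Algorithm 1 satisfies*
$$\|\hat{\mathbf X}-\mathbf X\|_F\le C\sigma\sqrt L.\tag{4}$$
*In particular, $\hat{\mathbf X}=\mathbf X$ on this event when $\sigma=0$.*

*2) Square-root law: If $\sum_{i\in\mathcal T}\log\frac{R}{Kp_i}\le H$, then $M_1$ and $M_2$ can be chosen so that this guarantee holds with*
$$M+M_1+M_2\le\left(\sqrt M+\sqrt{(2+\varepsilon)H+C'(K+\log^7N)}\right)^2.\tag{5}$$

*Proof:* i) We first bound the weights of the true atoms. Put $\varepsilon'=\varepsilon/20$ and $r=(1-2\varepsilon')\kappa$. For large $C$, Lemma 2 applies with $\varepsilon'$ and $\nu=N+M_1$.

For $i\in\mathcal T$, let $f_i$ be the probability, given $\mathbf Z$, that a run reports $i$. Put $\bar f_i=\max(f_i,1/J)$ and
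$$U_i=\Big(r\log\frac1{\bar f_i}-\log\frac2{p_i}\Big)_+,\qquad Y_i=\frac{J\bar f_i}{1+v_i},$$
with $U_i=0$ if $p_i=0$. Since $\bar f_i\ge1/\nu$, inequality (2) gives $\mathbb P\{U_i>u\}\le e^{-\varepsilon'u}$ for all $u\ge0$. Hence $\mathbb EU_i\le1/\varepsilon'$.

Given $\mathbf Z$, the count $v_i$ is binomial with parameters $J$ and $f_i$, so $\mathbb E[(1+v_i)^{-1}\mid\mathbf Z]\le\min\{1,1/(Jf_i)\}$. Hence $\mathbb EY_i\le1$.

We always have $\omega_i^2/2\le\log(8N/K)$, because $RJ\le2N$. We also have
$$\frac{\omega_i^2}{2}=\log\frac{4R}K+\log\frac1{\bar f_i}+\log Y_i\le\log\frac{4R}K+\frac{\log(2/p_i)+U_i}{r}+Y_i.$$
Take the smaller bound for each $i$ and apply Markov's inequality to $\sum_i(U_i+Y_i)$. Since $2/(1-2\varepsilon')\le2+\varepsilon/4$, with probability at least $1-\zeta/2$,
$$\sum_{i\in\mathcal T}\omega_i^2\le(2+\varepsilon/4)E+C_1K/\kappa,\tag{6}$$
where $C_1$ depends only on $\varepsilon$ and $\zeta$. Furthermore, $N\le RJ$ and $\sum_jv_j\le RJ$ imply
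$$\sum_{j=1}^Ne^{-\omega_j^2/2}=\frac{K(N+\sum_jv_j)}{4RJ}\le\frac K2.\tag{7}$$

We now use the following consequence of Gordon's theorem [17, Sections 3–4]. Let $\phi$ be a norm, let $\mathbf x$ be fixed, and put $d=\mathbb E\operatorname{dist}^2(\mathbf g,\partial\phi(\mathbf x))$ for a standard normal vector $\mathbf g$. Let $\mathbf A$ be an $m$-row standard normal matrix. With probability at least $1-e^{-t^2/2}$, whenever $\|\mathbf{Ax}-\mathbf b\|_2\le\eta$, every minimizer $\hat{\mathbf x}$ of $\phi$ subject to $\|\mathbf{Az}-\mathbf b\|_2\le\eta$ satisfies
$$\|\hat{\mathbf x}-\mathbf x\|_2\le\frac{2\eta}{(\sqrt{m-1}-\sqrt d-t)_+}.\tag{8}$$

The weights are positive and independent of $(\mathbf A_2,\mathbf W_2)$. Condition on weights satisfying (6), and take $\phi(\mathbf z)=\sum_j\omega_j|z_j|$ and $\mathbf x=\mathbf x^{(l)}$. A non-zero coordinate contributes $1+\omega_j^2$ to $d$. A zero coordinate contributes
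$$\mathbb E(|g_j|-\omega_j)_+^2=\sqrt{\frac2\pi}\int_0^\infty u^2e^{-(u+\omega_j)^2/2}\,du\le e^{-\omega_j^2/2}.$$
By (3), (6) and (7), for large $C$,
$$d\le(2+\varepsilon/4)E+(C_1+2)K/\kappa\le\frac{2+\varepsilon/4}{2+\varepsilon}\,M_2.$$

Take $t^2=2\log(4L/\zeta)$. Since $M_2\ge C\log N$ and $L\le N$, for large $C$ the denominator in (8) is at least $c_\varepsilon\sqrt{M_2}$ with $c_\varepsilon>0$. The noise in column $l$ has norm greater than $\eta=2\sigma\sqrt{M_2}$ with probability at most $e^{-M_2/2}\le\zeta/(4L)$. A union bound over the columns proves (4).

ii) Put $H'=(2+\varepsilon)H+C(K+\log N)$, and choose
$$M_1=\big\lceil\sqrt{MH'}+C\log^7N\big\rceil,\qquad M_2=\lceil H'/\kappa\rceil.$$
Since $E\le H/\kappa$, condition (3) holds. Since $1/\kappa=1+M/M_1\le1+\sqrt{M/H'}$,
$$M+M_1+M_2\le(\sqrt M+\sqrt{H'})^2+C\log^7N+2,$$
which implies (5). ∎

For example, suppose that $R\le100K$, $K\ge\log^7N$, and each true atom is reported by some participant with probability at least $1/100$. Then (5) is $M+O(\sqrt{MK}+K)$. In the range $K\ll M\lesssim K\log(N/K)$, fusion leaves the leading constant unchanged.

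### B. Clean Measurements and Rarely Complete Unions

The exact recovery result of [4] assumes $\mathcal T\subseteq\Gamma$. This event need only have inverse polynomial probability, even when $K$ is proportional to $N$.

**Proposition 1.** *Fix $a>0$ and $\varepsilon\in(0,1)$. Let $\sigma=0$, $R\le M\le N$ and $M\ge C_{a,\varepsilon}\log^7N$. If $\mathbb P\{\mathcal T\subseteq\Gamma\}\ge N^{-a}$, then $\mathbf X$ can be recovered with probability at least $1-2/N$ from $M+\lceil\varepsilon M\rceil$ measurements, using $N^{O((a+1)/\varepsilon)}$ runs.*

*Proof:* Take $M_1=\lceil\varepsilon M\rceil$, so that $\kappa\ge\varepsilon/2$. Apply Lemma 2 to the event $\mathcal T\subseteq\Gamma$, with parameter $1/4$, $\tau=(2N^{a+4})^{-4/\varepsilon}$ and $\nu=1/\tau$. It gives $\mathbb P\{f<\tau\}\le1/N$. Hence, with probability at least $1-2/N$, one of $\lceil\tau^{-1}\log N\rceil$ runs contains $\mathcal T$.

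Solve the least-squares problem for $(\mathbf A_1,\mathbf B_1)$ on each reported set, and accept a solution with zero residual. If a fixed set of size at most $R<M+M_1$ misses a true atom, some column of $\mathbf B_1$ has a non-degenerate Gaussian summand independent of the selected columns. Its residual is then almost surely non-zero. There are finitely many sets, so this holds for all of them simultaneously. Any accepted set therefore contains $\mathcal T$. Its columns are almost surely independent, so the accepted solution is $\mathbf X$. ∎

### C. Average Case Analysis

Theorem 1 needs information on each $p_i$. For symmetric signal models, the average number of true atoms found is enough.

Fix $L$ and $\theta<1$. Let $N\to\infty$ along any sequence with $\log^7N\le K\le N^\theta$, $\sigma\le N^{O(1)}$, and $K$ a multiple of $2^{L-1}$. Draw $\mathbf X$ uniformly from the matrices with exactly $K$ non-zero rows, all in $\{\pm1\}^L$, in which each pair of patterns $\pm\mathbf u$ occupies $K/2^{L-1}$ rows. For $L=1$ this is the Rademacher model of [4]. For $L>1$ it is the balanced version of that model. In all cases $\mathbf X^T\mathbf X=K\mathbf I$. Put
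$$\rho=\frac NK,\qquad V=K+\sigma^2,\qquad M_0=\frac{2V\log\rho}{L}.$$
For $L=1$ and $\sigma^2=o(K)$, the number $M_0$ is asymptotically the $\ell_1$ threshold.

An algorithm has *rate* $c>0$ if it uses $\lceil cM_0\rceil$ measurements. If it outputs a set $\hat{\mathcal T}$ of at most $K$ indices, its *overlap* is $\mathbb E|\hat{\mathcal T}\cap\mathcal T|/K$. Call $(c,\beta)$ *attainable* if some polynomial-time algorithm of rate $c$ has overlap at least $\rho^{-\beta-o(1)}$. Let $c_*$ be the infimum of the rates at which some polynomial-time algorithm has overlap tending to one.

*Thresholding* [18] selects the $K$ largest values of $\|\mathbf B^T\mathbf a_j\|_2$.

**Theorem 2.**

1. *If $(c,\beta)$ is attainable, then*
$$\sqrt{c_*}\le\sqrt c+\sqrt\beta.\tag{9}$$
2. *Thresholding attains $(c,(1-\sqrt c)^2)$ for every $c\in(0,1]$. In particular, $c_*\le1$.*
3. *If $\sigma^2=o(K)$, then at every rate above $c_*$ some polynomial-time algorithm recovers $\mathbf X$ exactly with probability tending to one.*
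4. *If $\sigma^2/K\to\infty$, then $c_*=1$. Thus equality holds in (9) along the whole curve in part 2.*

*Proof:* We first record the law of the correlations in a batch of $m=\lceil c'M_0\rceil$ measurements, where $c'>0$ is fixed. Condition throughout on $\mathbf X$. The rows of $\mathbf B$ are independent $\mathcal N(\mathbf0,V\mathbf I)$ vectors. Put
$$\mathbf S=\frac{\mathbf B^T\mathbf B}{mV},\qquad\mathbf s_j=\frac{\mathbf B^T\mathbf a_j}{\sqrt{mV}}.$$
Given $\mathbf B$, the column $\mathbf a_j$ is Gaussian with mean $\mathbf{Bx}_j/V$ and covariance $(1-\|\mathbf x_j\|_2^2/V)\mathbf I$. Therefore
$$\mathbf s_j\mid\mathbf B\ \sim\ \mathcal N\Big(\sqrt{m/V}\,\mathbf{Sx}_j,\ (1-\|\mathbf x_j\|_2^2/V)\,\mathbf S\Big).\tag{10}$$

Call $\mathbf B$ *regular* if $\|\mathbf S-\mathbf I\|_F\le m^{-1/4}$, an event of probability tending to one. For regular $\mathbf B$, the covariance in (10) tends to $\mathbf I$. The squared norm of the mean is $(2c'+o(1))\log\rho$ on $\mathcal T$ and zero elsewhere. Since $L$ is fixed, Gaussian tail estimates give, for fixed $u>0$ and uniformly over regular $\mathbf B$,
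$$\mathbb P\{\|\mathbf s_j\|_2^2>2u\log\rho\mid\mathbf B\}=\begin{cases}\rho^{-u+o(1)},&j\notin\mathcal T,\\ \rho^{-(\sqrt u-\sqrt{c'})^2+o(1)},&j\in\mathcal T,\ u>c',\\ 1-o(1),&j\in\mathcal T,\ u<c'.\end{cases}\tag{11}$$

i) Let the given algorithm have overlap $p\ge\rho^{-\beta-o(1)}$. Draw a uniform signed permutation matrix $\boldsymbol\Pi$ of order $N$ and a uniform diagonal sign matrix $\boldsymbol\Delta$ of order $L$. Apply the algorithm to $(\mathbf A\boldsymbol\Pi^T,\mathbf B\boldsymbol\Delta)$, whose signal is $\boldsymbol\Pi\mathbf X\boldsymbol\Delta$, and undo the permutation in its output. These transformations act transitively on the pairs $(\mathbf X,i)$ with $i\in\mathcal T$. The resulting participant therefore has $p_i=p$ for every admissible $\mathbf X$ and every $i\in\mathcal T$.

Fix $\kappa_0\in(0,1)$ and $\varepsilon\in(0,1/4]$. Put $M=\lceil cM_0\rceil$ and $M_1=\lceil\kappa_0M/(1-\kappa_0)\rceil$, so that $\kappa\ge\kappa_0$. Let
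$$\gamma=\frac{\beta+\varepsilon}{(1-2\varepsilon)\kappa_0}.$$
Since $M_1/\log^7N\to\infty$, Lemma 2 applies with $\tau=\rho^{-\gamma}$ and $\nu=N^{O(1)}$. It gives
$$\mathbb P\{f_i<\rho^{-\gamma}\}\le(2\rho^{-\varepsilon+o(1)})^\varepsilon\to0.$$
Let $\Omega$ be the union of $\lceil\rho^{\gamma+\varepsilon}\rceil$ runs. Then $\mathbb E|\mathcal T\setminus\Omega|=o(K)$ and $|\Omega|\le2K\rho^{\gamma+\varepsilon}$.

Take a new batch of rate $c'=\gamma+3\varepsilon$. Output the $K$ indices of $\Omega$ with the largest $\|\mathbf s_j\|_2$, or all of $\Omega$ if it is smaller. Apply (11) with $u=\gamma+2\varepsilon$, together with Markov's inequality. With probability tending to one, the level $2u\log\rho$ is exceeded in $\Omega$ by $(1-o(1))K$ true indices and by $o(K)$ false ones. Hence the overlap tends to one. The procedure takes polynomial time, so
$$c_*\le\frac c{1-\kappa_0}+\gamma+3\varepsilon.$$
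Let $\varepsilon\to0$. The infimum of $c/(1-\kappa_0)+\beta/\kappa_0$ over $\kappa_0$ is $(\sqrt c+\sqrt\beta)^2$, which proves (9).

ii) Use (11) with $c'=c$ and $u=1+\varepsilon$. Let $n_1$ and $n_0$ count the true and false indices exceeding the level. For regular $\mathbf B$, we have $n_0\le K/2$ with conditional probability tending to one. Given $\mathbf B$, this event is independent of $n_1$, since the false columns are independent of $(\mathbf A_{\mathcal T},\mathbf B)$. On this event, thresholding selects at least $\min(n_1,K/2)\ge n_1/2$ true indices. Its overlap is thus at least $\rho^{-(\sqrt{1+\varepsilon}-\sqrt c)^2-o(1)}$ for every $\varepsilon>0$. Part 1 now gives $c_*\le1$.

iii) Start from an estimate $\hat{\mathcal T}$ whose overlap tends to one. Using a new batch of rate $\varepsilon$, put $\tilde{\mathbf x}_j=\operatorname{sign}(\mathbf s_j)$ on $\hat{\mathcal T}$, and zero elsewhere. By (10), each selected true row is correct with probability tending to one. Thus $\|\tilde{\mathbf X}-\mathbf X\|_F^2=o(K)$ with probability tending to one.

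With one more batch of $m=\lceil\varepsilon M_0\rceil$ measurements, form
$$\tilde{\mathbf X}+m^{-1}\mathbf A^T(\mathbf B-\mathbf A\tilde{\mathbf X}).$$
Given $\tilde{\mathbf X}$, the error in each entry is an average of $m$ independent centred products of Gaussians. Their sub-exponential norms are $O(\|\tilde{\mathbf X}-\mathbf X\|_F+\sigma)=o(\sqrt K)$. Since $m$ is at least a constant times $K\log N$, Bernstein's inequality bounds the probability of an error of size at least $1/2$ by $N^{-\omega(1)}$. Rounding all entries recovers $\mathbf X$. The additional rate $2\varepsilon$ is arbitrarily small.

iv) With $m=\lceil cM_0\rceil$ measurements, the mutual information between $\mathbf X$ and the data is at most
$$\frac{mL}{2}\log\Big(1+\frac K{\sigma^2}\Big)\le(c+o(1))K\log\rho.$$
Fix $\delta>0$. If $\hat{\mathcal T}$ were independent of $\mathcal T$, the event $|\hat{\mathcal T}\cap\mathcal T|\ge(1-\delta)K$ would have probability at most $2^K\rho^{-(1-\delta)K}$. If the overlap tends to one, its actual probability tends to one. By data processing, the mutual information is then at least $(1-\delta-o(1))K\log\rho$. Hence $c\ge1$. ∎

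The experiments in [4] report the average signal-to-reconstruction-error ratio, whose population version is $\mathrm{ASRER}=\mathbb E\|\mathbf X\|_F^2/\mathbb E\|\hat{\mathbf X}-\mathbf X\|_F^2$. The zero estimate achieves 0 dB.

**Corollary 1.** *Let $\sigma^2=o(K)$.*

1. *If a polynomial-time algorithm of rate $c$ keeps its ASRER a fixed amount above 0 dB, then exact recovery is possible in polynomial time at every rate above $c$.*
2. *If $(c,\beta)$ is attainable for some $c<1$ and $\beta<(1-\sqrt c)^2$, then exact recovery is possible in polynomial time at some rate below one.*

*Proof:* Part 2 follows from parts 1 and 3 of Theorem 2.

For part 1, suppose that $\mathbb E\|\hat{\mathbf X}-\mathbf X\|_F^2\le(1-\delta)KL$. By Markov's inequality, the squared error is at most $(1-\delta/2)KL$ with probability at least $\delta/2$. On this event, $\|\hat{\mathbf X}\|_F\le2\sqrt{KL}$ and $\langle\hat{\mathbf X},\mathbf X\rangle\ge\delta KL/4$. Let $\mathcal G$ index the rows of $\hat{\mathbf X}$ with norm at least $\delta\sqrt L/8$. Then $|\mathcal G|\le256K/\delta^2$, and
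$$\delta KL/4\le\delta KL/8+2L\sqrt{K|\mathcal G\cap\mathcal T|}.$$
Hence $|\mathcal G\cap\mathcal T|\ge\delta^2K/256$. A random subset of $\mathcal G$ of size $\min(K,|\mathcal G|)$ has overlap bounded away from zero. So $(c,0)$ is attainable, and Theorem 2 applies. ∎

For $L=1$ and $1\le\sigma^2=o(K)$, the low-degree bounds of [19] suggest that $c_*$ approaches one for very sparse signals. We neither prove nor assume this. By Theorem 2, the single statement $c_*=1$ would determine the best polynomial-time overlap exponent at every rate $c<1$.

## V. Conclusions

Under Gaussian measurements, the diversity that fusion needs can be generated from the data by rotating the measurements and discarding a few. Algorithms that find each true atom with a small constant probability can then be fused into one that recovers the signal, at the same leading measurement rate when $M\gg K$. For smaller probabilities the cost follows a square-root law, which is tight at high noise levels.

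The results are theoretical, and the constants and the factor $\log^7N$ have not been optimized. The proofs rely on the rotation invariance of both the matrix and the noise. Whether a similar reduction exists for structured measurement matrices remains open.

## Appendix

### A. Proof of Lemma 1

The probability measure with density $F/\mu\le1/\mu$ has relative entropy at most $\log(1/\mu)$ with respect to the law of $\mathbf Z$. By invariance, each of its $\ell$ row marginals has density $h$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. This proves part 1.

For part 2, let $G$ be the indicator of $\{\mathbf z\in\mathbb R^n:h(\mathbf z)\le1-\delta\}$, and suppose that its Gaussian mean $s$ exceeds $e^{-\Lambda}$. With $\mathbf z_1$ the first row of $\mathbf Z$,
$$\mathbb E[F(\mathbf Z)G(\mathbf z_1)]\le(1-\delta)\mu s.\tag{12}$$

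Let $F_d$ and $G_d$ be the Hermite components of degree $d$. All function norms below are with respect to Gaussian measure. Hypercontractivity [20, Chapter 11] states that $\sum_dt^d\|F_d\|_2^2\le\|F\|_{1+t}^2$ for $0\le t\le1$. Taking $t=1/\Lambda$ and using $0\le F,G\le1$ gives
$$\|F_d\|_2\le\Lambda^{d/2}\mu^{\Lambda/(\Lambda+1)}\le e\Lambda^{d/2}\mu,\qquad\|G_d\|_2\le e\Lambda^{d/2}s.\tag{13}$$

Let $\mathbf u,\mathbf u'$ be independent uniform unit vectors in $\mathbb R^\ell$. Each $F_d$ inherits the invariance of $F$, so
$$\mathbb E[F_dG_d(\mathbf z_1)]=\mathbb E\big[F_d\ \mathbb E_{\mathbf u}G_d(\mathbf Z^T\mathbf u)\big].$$
Given $\mathbf u,\mathbf u'$, the vectors $\mathbf Z^T\mathbf u$ and $\mathbf Z^T\mathbf u'$ are standard normal with correlation $\langle\mathbf u,\mathbf u'\rangle$. Hence
$$\|\mathbb E_{\mathbf u}G_d(\mathbf Z^T\mathbf u)\|_2^2=\|G_d\|_2^2\ \mathbb E\langle\mathbf u,\mathbf u'\rangle^d.$$
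The odd moments vanish. The even moments decrease with the degree and satisfy
$$\mathbb E\langle\mathbf u,\mathbf u'\rangle^{2j}=\frac{(2j-1)!!}{\ell(\ell+2)\cdots(\ell+2j-2)}\le\Big(\frac{2j}\ell\Big)^j.$$

Put $q=\lceil\Lambda\rceil\le2\Lambda$ and $\xi=2\Lambda^{5/2}/\sqrt\ell\le\delta/12$. For $1\le j\le q$, the Cauchy–Schwarz inequality and (13) bound the term of degree $2j$ in absolute value by
$$e^2\Lambda^{2j}(2j/\ell)^{j/2}\mu s\le e^2\xi^j\mu s.$$
The terms of degree above $2q$ have total absolute value at most
$$(2q/\ell)^{q/2}\sqrt{\mu s}\le\xi^qe^{\Lambda}\mu s\le(e\xi)^q\mu s\le e\xi\mu s.$$
The term of degree zero is $\mu s$. Since $\xi<1/12$,
$$\big|\mathbb E[FG(\mathbf z_1)]-\mu s\big|\le\Big(\frac{e^2}{1-\xi}+e\Big)\xi\mu s<12\xi\mu s\le\delta\mu s.$$
This contradicts (12). ∎

### B. Proof of Lemma 2

We reveal the rows one at a time, and show that the event $\{f<\tau\}$ is rarely ruled out by the first $M$ rows. Controlling a conditional probability in this way is also the approach of Eldan, Wigderson and Wu [21] to random restrictions of Boolean functions.

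Let $m=M+M_1$ and $\eta=\mathbb P\{f<\tau\}$. We may assume $\eta>0$. Define $F=1$ on $\{f<\tau\}$ and $F=\tau$ elsewhere. Then $F$ is rotation invariant and $fF\le\tau$. Let $\mathcal F_j$ be generated by the first $j$ rows, and put
$$\mu_j=\mathbb E[F\mid\mathcal F_j]\in[1/\nu,1].$$
Note that $\mu_0\ge\eta$. Set
$$\Lambda=(2+1/\varepsilon)\log\nu,\qquad\delta=\frac{\varepsilon^2}{4\log\nu},\qquad a=(1-\delta)^{-1/\varepsilon}\le1+\frac\varepsilon{\log\nu}.$$
Choose $C_\varepsilon$ so that the hypothesis on $M_1$ implies $24\Lambda^{5/2}/\sqrt{M_1}\le\delta$.

*One row.* Fix $j<M$ and condition on $\mathcal F_j$. As a function of the remaining $\ell=m-j\ge M_1$ rows, $F$ is still rotation invariant. Lemma 1 therefore applies to $h=\mu_{j+1}/\mu_j$.

Let $0<\lambda\le1/\varepsilon-1$. For $h\ge1-\delta$,
$$h^{-\lambda}-1+\lambda(h-1)\le a\lambda(\lambda+1)(h\log h-h+1).\tag{14}$$
Indeed, both sides and their first derivatives vanish at $h=1$, and their second derivatives are ordered because $h^{-\lambda-1}\le a$.

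For $h<1-\delta$, the right side of (14) is non-negative. The left side is at most $\nu^{1/\varepsilon}$, since $h\ge1/\nu$. By Lemma 1, this case has probability at most $e^{-\Lambda}=\nu^{-2-1/\varepsilon}$. Using $\mathbb E[h\mid\mathcal F_j]=1$ and the entropy bound of Lemma 1, we obtain
$$\mathbb E[h^{-\lambda}\mid\mathcal F_j]\le1+\frac{a\lambda(\lambda+1)}{m-j}\log\frac1{\mu_j}+\nu^{-2}.$$
Since $1+x\le e^x$,
$$\mathbb E[\mu_{j+1}^{-\lambda}\mid\mathcal F_j]\le e^{1/\nu^2}\,\mu_j^{-\lambda-a\lambda(\lambda+1)/(m-j)}.\tag{15}$$

*Iteration.* For $0\le j\le M$, define
$$r_j=(1-\varepsilon)\Big(\frac{m-j}m\Big)^a,\qquad\lambda_j=\frac{r_j}{1-r_j}.$$
Then $\lambda_j\le\lambda_0=1/\varepsilon-1$. Bernoulli's inequality gives $r_j-r_{j+1}\ge ar_{j+1}/(m-j)$. By convexity of $r\mapsto r/(1-r)$,
$$\lambda_j-\lambda_{j+1}\ge\frac{r_j-r_{j+1}}{(1-r_{j+1})^2}\ge\frac{a\lambda_{j+1}(\lambda_{j+1}+1)}{m-j}.$$
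Apply (15) with $\lambda=\lambda_{j+1}$, use $\mu_j\le1$, and iterate. This gives
$$\mathbb E\mu_M^{-\lambda_M}\le e^{M/\nu^2}\mu_0^{-\lambda_0}\le2\eta^{-1/\varepsilon}.\tag{16}$$

*Conclusion.* Write $r=r_M$. Since $\kappa\ge1/\nu$,
$$r=(1-\varepsilon)\kappa^a\ge(1-\varepsilon)e^{-\varepsilon}\kappa\ge(1-2\varepsilon)\kappa.$$
Let $g_0$ be $g$ evaluated at the first $M$ rows of $\mathbf Z$. By invariance of $F$ and of the law of $\mathbf Z$,
$$\mathbb Eg_0=p,\qquad\mathbb E[g_0\mu_M]=\mathbb E[g_0F]=\mathbb E[fF]\le\tau.$$
Since $0\le g_0\le1$, Hölder's inequality and (16) yield
$$p\le\mathbb Eg_0^{\,r}\le\big(\mathbb E[g_0\mu_M]\big)^r\big(\mathbb E\mu_M^{-\lambda_M}\big)^{1-r}\le2\tau^{(1-2\varepsilon)\kappa}\eta^{-1/\varepsilon}.$$
Solving for $\eta$ gives (2). ∎

## References

[1] S. F. Cotter, B. D. Rao, K. Engan, and K. Kreutz-Delgado, "Sparse solutions to linear inverse problems with multiple measurement vectors," *IEEE Trans. Signal Process.*, vol. 53, 2005.

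[2] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[3] S. K. Ambat, S. Chatterjee, and K. V. S. Hari, "Fusion of algorithms for compressed sensing," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[4] Deepa K G, S. K. Ambat, and K. V. S. Hari, "Fusion of sparse reconstruction algorithms for multiple measurement vectors," arXiv:1504.01705, 2015.

[5] R. E. Schapire, "The strength of weak learnability," *Mach. Learn.*, vol. 5, 1990.

[6] E. Porat and M. J. Strauss, "Sublinear time, measurement-optimal, sparse recovery for all," in *Proc. SODA*, 2012.

[7] M. Mehrabi and A. Tchamkerten, "Error-correction for sparse support recovery algorithms," arXiv:2103.03801, 2021.

[8] P. C. Bellec, "Aggregation of supports along the Lasso path," in *Proc. COLT*, 2016.

[9] N. Meinshausen and P. Bühlmann, "Stability selection," *J. R. Stat. Soc. B*, vol. 72, 2010.

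[10] M. Díaz, M. Junca, F. Rincón, and M. Velasco, "Compressed sensing of data with a known distribution," *Appl. Comput. Harmon. Anal.*, vol. 45, 2018.

[11] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.

[12] S. Hirahara and N. Shimizu, "Planted clique conjectures are equivalent," in *Proc. STOC*, 2024.

[13] A. Nagda and P. Raghavendra, "On optimal distinguishers for planted clique," preprint, 2025.

[14] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," in *Proc. STOC*, 2011.

[15] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[16] E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov, "Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality," *Israel J. Math.*, vol. 154, 2006.

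[17] J. A. Tropp, "Convex recovery of a structured signal from independent random linear measurements," in *Sampling Theory, a Renaissance*, Birkhäuser, 2015.

[18] R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst, "Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[19] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik, "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," in *Proc. NeurIPS*, 2022.

[20] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[21] R. Eldan, A. Wigderson, and P. Wu, "An optimal 'it ain't over till it's over' theorem," in *Proc. STOC*, 2023.
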